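# A Short Proof of the Iteration Bound for the Full-Newton Step Algorithm for the $P_*(\kappa)$ Horizontal Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansouri and Asadi analyzed a full-Newton step algorithm for $P_*(\kappa)$ horizontal linear complementarity problems. Started at a strictly feasible point close to the $\mu^0$-center, it stops within $\sqrt{8n}\,(1+2\sqrt2\kappa)\log\frac{n\mu^0}{\varepsilon}$ iterations, rounded up, for $0<\varepsilon<n\mu^0$. We prove this theorem from two short lemmas, with the same algorithm, neighborhood and constants, and without using any outside result. The simplification comes from adding the squared proximities for the barrier parameters $(1-\theta)\mu$ and $\mu/(1-\theta)$. The duality gap cancels in this sum, so it need not be tracked. The assumptions $(x^0)^Ts^0=n\mu^0$ and $n\ge2$ of the original proof become unnecessary.

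**Keywords:** Horizontal linear complementarity problem; Full-Newton step; Proximity measure; Iteration bound

## Introduction

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for vectors $x,s\in\mathbb R^n$ with

$$Qx+Rs=b,\qquad x,s\ge0,\qquad x^Ts=0.$$

Throughout, $(Q,R)$ is a $P_*(\kappa)$-pair for a given $\kappa\ge0$. This means that

$$Qu+Rv=0\quad\Longrightarrow\quad\sum_{i:\,u_iv_i<0}|u_iv_i|\ \le\ (1+4\kappa)\sum_{i:\,u_iv_i>0}u_iv_i. \tag{1}$$

Taking $R=-I$ gives the standard linear complementarity problem (LCP), and $\kappa=0$ is the monotone case.

Interior-point methods for $P_*(\kappa)$ problems originate with Kojima et al. [1]. Miao [2] obtained an iteration bound with leading factor $(1+\kappa)\sqrt n$ by extending the predictor-corrector method of Mizuno et al. [3]. Roos et al. [4] give the analysis of full-Newton steps for linear optimization (LO), and Mansouri and Asadi [5] carried it over to the $P_*(\kappa)$-HLCP. Related full-Newton step methods were later studied by Wang et al. [6] for the $P_*(\kappa)$-LCP and by Achache and Tabchouche [7] for the monotone HLCP.

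The shortest related analyses that we know concern other statements. Mehlhorn and Saxena [8] give an elementary treatment of LO, which includes a compact argument due to Karrenbauer. Ma, Végh and Vladu [9, Theorem 4.2] give a simple analysis for the standard $P_*(\kappa)$-LCP, using a modified Newton system and a separately proved operator norm bound. These analyses use smaller barrier updates than [5], and their neighborhoods exclude some of its starting points (see the concluding remarks). By a deeper argument, [9] also reduces the gap by a constant factor in $O(n^{9/8}\sqrt{1+\kappa})$ iterations, which is better than the bound considered here when $\kappa$ is large.

Our purpose is a short proof of the main theorem of [5], its Theorem 3.1. The original proof uses five lemmas and three corollaries, and refers to [1] for the uniqueness of the Newton direction. It maintains two bounds, one on the proximity and one on the duality gap, because its estimate for the barrier update needs both. We maintain only the proximity bound. An identity (Lemma 2.1) shows that the update raises the squared proximity from at most $\tau^2$ to at most $3\tau^2$, where $\tau$ is the threshold. The Newton step then multiplies it by at most $3/10$ (Lemma 1.1).

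The ingredients of Lemma 1.1 are known. Splitting the products $\Delta x_i\Delta s_i$ by sign is standard [1, 3, 5], and for $\kappa=0$ the estimate is that of [4]. The sign argument for positivity, which replaces the continuity argument of [4, 5], appears in [8, Claim 5]. Karrenbauer's proof in [8] also works directly with the squared, unscaled Newton equation. The identity in Lemma 2.1 is a form of the addition formula for the hyperbolic cosine, a function that Permenter [10] uses to measure barrier updates in a different method. We have not seen it used to eliminate the duality gap, and that use is the main contribution here.

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Products, powers and inequalities of vectors are componentwise, and logarithms are natural. A pair $(x,s)$ is *strictly feasible* if $Qx+Rs=b$ and $x,s>0$.

## Materials and Methods

### 1. The Central Path and the Newton Step

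For $\mu>0$, a $\mu$-center is a strictly feasible pair with $xs=\mu e$. The centers form the central path, whose existence we shall not need. Linearizing the centering equation at a strictly feasible pair $(x,s)$ gives

$$Q\Delta x+R\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs. \tag{2}$$

The full-Newton step leads to $x^+=x+\Delta x$ and $s^+=s+\Delta s$.

### 2. The Proximity Measure

For $x,s>0$ and $\mu>0$, put $w=xs/\mu$. The measure used in [5] is $\delta(x,s;\mu)=\frac1{\sqrt2}\|w^{1/2}-w^{-1/2}\|$. We work with its square,

$$\delta(x,s;\mu)^2=\frac12\sum_{i=1}^n\frac{(w_i-1)^2}{w_i}=\frac12\sum_{i=1}^n\Big(w_i+\frac1{w_i}\Big)-n. \tag{3}$$

### 3. The Algorithm

The parameters of [5] are

$$\gamma=1+2\sqrt2\kappa,\qquad \tau=\frac1{2\gamma},\qquad \theta=\frac1{\gamma\sqrt{8n}}. \tag{4}$$

Since $\gamma^2\ge1+4\kappa+8\kappa^2$, we have

$$1+4\kappa\le\gamma^2,\qquad 1+(1+4\kappa)^2\le2\gamma^2. \tag{5}$$

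Figure 1 shows the algorithm of [5], without its input requirement $(x^0)^Ts^0=n\mu^0$.

> **Input:** $\varepsilon>0$, $\mu^0>0$ and a strictly feasible $(x^0,s^0)$ with $\delta(x^0,s^0;\mu^0)\le\tau$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $n\mu\ge\varepsilon$:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. Solve (2) and set $(x,s):=(x+\Delta x,\,s+\Delta s)$.

**Figure 1.** The algorithm of Mansouri and Asadi.

## Results

### 1. Feasibility and Proximity after a Full-Newton Step

One lemma contains all that we need about the Newton step.

**Lemma 1.1** Let $(x,s)$ be strictly feasible, $\mu>0$ and $\delta=\delta(x,s;\mu)$. Then (2) has a unique solution. If $(1+4\kappa)\delta^2<2$, then $(x^+,s^+)$ is strictly feasible and

$$\delta(x^+,s^+;\mu)^2\le\frac{\gamma^2\delta^4}{4-2(1+4\kappa)\delta^2}.$$

**Proof:** If $Qu+Rv=0$ and $su+xv=0$, then $u_iv_i=-s_iu_i^2/x_i\le0$ for all $i$. So (1) forces $u=0$, and then $v=0$. Hence the square system (2) is nonsingular.

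Put $h=\Delta x\Delta s/\mu$. By (2) we have $Qx^++Rs^+=b$ and

$$x^+s^+=\mu(e+h),\qquad sx^++xs^+=\mu e+xs. \tag{6}$$

Let $p=\sum_{h_i>0}h_i$ and $q=\sum_{h_i<0}|h_i|$. The inequality

$$4(s_i\Delta x_i)(x_i\Delta s_i)\le(s_i\Delta x_i+x_i\Delta s_i)^2=(\mu-x_is_i)^2$$

says that $h_i\le(w_i-1)^2/(4w_i)$. Therefore, by (3) and (1),

$$p\le\delta^2/2,\qquad q\le(1+4\kappa)p<1. \tag{7}$$

In particular $1+h_i\ge1-q>0$. By the first equation in (6), $x_i^+$ and $s_i^+$ are nonzero and have the same sign. By the second, that sign is positive. Finally, (3), (6) and (5) give

$$\delta(x^+,s^+;\mu)^2=\frac12\sum_{i=1}^n\frac{h_i^2}{1+h_i}\le\frac{p^2+q^2}{2(1-q)}\le\frac{\gamma^2p^2}{1-(1+4\kappa)p},$$

and it remains to substitute $p\le\delta^2/2$. □

The quadratic convergence result of [5, Corollary 1.7] follows, with a smaller constant. It is not used below.

**Corollary 1.2** If $(x,s)$ is strictly feasible and $\delta=\delta(x,s;\mu)\le1/\sqrt{2\gamma}$, then $\delta(x^+,s^+;\mu)\le\gamma\delta^2/\sqrt2$.

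**Proof:** Since $1+4\kappa\le2\gamma$, we have $(1+4\kappa)\delta^2\le1$. So Lemma 1.1 applies, with a denominator of at least $2$. □

### 2. The Effect of Updating $\mu$

The next estimate requires no information about $x^Ts$.

**Lemma 2.1** Let $x,s>0$, $\mu>0$ and $\delta=\delta(x,s;\mu)$. For every $\theta\in(0,1)$,

$$\delta(x,s;(1-\theta)\mu)^2\le2\delta^2+\frac{\theta^2}{1-\theta}\,(n+\delta^2).$$

**Proof:** Let $t=1-\theta$. Apply the last expression in (3) to $w/t$ and to $tw$, and add the results:

$$\delta(x,s;t\mu)^2+\delta(x,s;\mu/t)^2=\Big(t+\frac1t\Big)(n+\delta^2)-2n.$$

Now drop the second square on the left and use $t+1/t=2+\theta^2/(1-\theta)$. □

### 3. The Iteration Bound

Suppose that an iteration starts with a strictly feasible pair $(x,s)$ such that $\delta=\delta(x,s;\mu)\le\tau$. Let $\mu^+=(1-\theta)\mu$ and $\bar\delta=\delta(x,s;\mu^+)$. From (4) we have $n\theta^2=\tau^2/2$, $\theta\le1/\sqrt8<3/8$ and $\delta^2\le1/4\le n/4$. So Lemma 2.1 gives

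$$\bar\delta^2\le2\tau^2+\frac85\cdot\frac54\,n\theta^2=3\tau^2. \tag{8}$$

By (5), it follows that $(1+4\kappa)\bar\delta^2\le\gamma^2\bar\delta^2\le3/4$. Lemma 1.1, applied with $\mu^+$, shows that the Newton step exists, that $(x^+,s^+)$ is strictly feasible, and that

$$\delta(x^+,s^+;\mu^+)^2\le\frac{3/4}{4-3/2}\,\bar\delta^2=\frac3{10}\,\bar\delta^2\le\frac9{10}\,\tau^2.$$

The next iteration therefore starts under the same hypothesis. This gives the main result.

**Theorem 3.1** Let $n\ge1$, let $(Q,R)$ be a $P_*(\kappa)$-pair, and let $\tau$ and $\theta$ be given by (4). Suppose that $(x^0,s^0)$ is strictly feasible, $\delta(x^0,s^0;\mu^0)\le\tau$ and $0<\varepsilon<n\mu^0$. Then the algorithm in Figure 1 is well defined, every iteration ends with a strictly feasible pair satisfying $\delta(x,s;\mu)\le\tau$, and the number of iterations is at most

$$\left\lceil\sqrt{8n}\,\big(1+2\sqrt2\kappa\big)\log\frac{n\mu^0}{\varepsilon}\right\rceil.$$

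**Proof:** The first two claims follow by induction from the argument above. After $k\ge1$ iterations, $n\mu=(1-\theta)^kn\mu^0<\exp(-k\theta)\,n\mu^0$. The last quantity is at most $\varepsilon$ once $k\ge\theta^{-1}\log(n\mu^0/\varepsilon)$. □

**Remark 3.2** The bound is printed in [5] without rounding. Put $L=\log(n\mu^0/\varepsilon)$. Rounding is needed in general, because for $0<L<\theta$ the algorithm performs one iteration while $L/\theta<1$. It can be omitted whenever $L\ge2$. Indeed, comparing power series gives $\lambda:=-\log(1-\theta)\ge\theta/(1-\theta/2)$, so the number of iterations is

$$\lfloor L/\lambda\rfloor+1\le L/\theta-L/2+1\le L/\theta.$$

**Remark 3.3** The duality gap can be read off afterwards. By (6), (7) and (8), every iteration ends with $x^Ts=(n+p-q)\mu\le(n+\frac32\tau^2)\mu$. Under the hypotheses of Theorem 3.1, the output thus satisfies $x^Ts<(1+\frac3{8n})\varepsilon$.

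### 4. Concluding Remarks

We have obtained the theorem of [5] from the single invariant $\delta\le\tau$ on strictly feasible pairs. The proof needs no scaled directions, no continuity argument along the step, no bound on the duality gap, and no convexity argument in $\theta$. The constant $\gamma$ enters only through (4) and (5). Hence Theorem 3.1 remains true if $1+2\sqrt2\kappa$ is replaced, in both the parameters and the bound, by $\sqrt{1+4\kappa+8\kappa^2}$.

The short analyses in [8] and [9, Theorem 4.2] use neighborhoods $\|w-e\|\le\beta$ with $\beta\le1/2$, and these do not contain all starting points allowed in [5]. For example, take $\kappa=0$, $n=9$ and $w=(1.8,\,0.9,\dots,0.9)$. Then $x^Ts=n\mu$ and $\delta^2=2/9<\tau^2$, whereas $\|w-e\|>0.8$.

Since the iteration itself is unchanged, we refer to [5] for numerical results.
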